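# On the number of multipliers needed for global saddle points of $p$-th power Lagrangians in constrained nonconvex optimization

Claude

*Autonomous unpublished manuscript*

Wu and Luo [Optimization 61 (2012)] proved that the $p$-th power Lagrangians have a global saddle point if all global solutions satisfy second-order sufficiency conditions with one common multiplier, and certain separation and boundedness conditions hold. We remove the common multiplier and the separation condition by taking the maximum of the Lagrangian over $k$ multiplier vectors, and we study the least possible $k$. Assume that the nearly feasible, nearly optimal points form a bounded set, and that the objective has a polynomial lower bound in terms of the constraints. Under second-order sufficiency, with a unique multiplier at each solution, the least $k$ is $\rho$ or $\rho+1$. Here $\rho$ is the least number of nonnegative vectors whose convex hull contains the multipliers of all solutions, a variant of the nonnegative rank. The upper bounds need no uniqueness, and their case $k=1$ contains the theorems of Wu and Luo. For interior solutions with independent active gradients and strict complementarity, we obtain an analogous result with no second-order condition.

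**Keywords:** constrained nonconvex optimization; $p$-th power Lagrangian functions; saddle points; nonnegative rank; surrogate constraints

**AMS Subject Classifications:** 90C26; 90C46

## 1. Introduction

This article concerns the nonconvex program

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le b_i,\ \ i\in[m]=\{1,\dots,m\},\quad x\in X.$$

The functions $f,g_i:\mathbb R^n\to\mathbb R$ are of class $C^2$, the set $X$ is closed, $g_i\ge0$ on $X$, and $b_i>0$. We assume that the set $S$ of global solutions is nonempty and write $f^*$ for the optimal value.

For $p>0$ and $\mu\in\mathbb R^m_+$, the $p$-th power Lagrangian of Li [10] and its partial version, due to Xu [17], are

$$L_1(x,\mu,p)=[f(x)]^p+\sum_{i=1}^m\mu_i\big([g_i(x)]^p-b_i^p\big),\tag{1}$$

$$L_2(x,\mu,p)=f(x)+\sum_{i=1}^m\mu_i\big([g_i(x)]^p-b_i^p\big).\tag{2}$$

Whenever $L_1$ is used, $f$ is assumed positive on $X$. Xu obtained local saddle points for large $p$ from second-order conditions. Li and Sun [12,13] obtained global ones for compact $X$ and a unique solution. Wu and Luo [16] dispensed with compactness and uniqueness. They required a multiplier common to all solutions, together with a separation condition on the constraints whose multipliers vanish. They left the case of different multipliers as a question.

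Later, Dolgopolik [3,5] characterized the existence of global saddle points for a wide class of augmented Lagrangians by a localization principle. The $p$-th power Lagrangian violates the penalization axioms of that theory, because a constraint with zero multiplier disappears from it [3, Example 8]. Moreover, solutions with disjoint multiplier sets exclude a global saddle point [4]. So neither requirement in [16] can simply be deleted while a single multiplier vector is used.

We therefore allow $k$ vectors $\boldsymbol\mu=(\mu^1,\dots,\mu^k)\in(\mathbb R^m_+)^k$ and put

$$L_j^k(x,\boldsymbol\mu,p)=\max_{1\le l\le k}L_j(x,\mu^l,p),\qquad j=1,2.$$

A pair $(x^*,\boldsymbol\mu^*)\in X\times(\mathbb R^m_+)^k$ is a global saddle point if

$$L_j^k(x^*,\boldsymbol\mu,p)\le L_j^k(x^*,\boldsymbol\mu^*,p)\le L_j^k(x,\boldsymbol\mu^*,p)\qquad\forall x\in X,\ \boldsymbol\mu\in(\mathbb R^m_+)^k.\tag{3}$$

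Fix $j$, and let $k^*$ be the least $k$ for which such a point exists for some $p>0$. The results of [12,13,16] are sufficient conditions for $k^*=1$. At the other extreme, the classical $\ell_\infty$ exact penalty function [8] is an instance of $L_2^{m+1}$ with $p=1$.

Related constructions have been used before. Maxima of Lagrangians occur in second-order optimality theory [9]. Relaxations with several aggregated constraints go back to Glover [7] and were studied for nonconvex problems in [14]. Aggregation by a $p$-norm appears in [11]. As far as we know, these works do not determine how many vectors a given problem needs.

Our aim is to find this number. Under boundedness and growth conditions weaker than those of [16] (Assumption 2.3), we prove the following.

- If every solution satisfies the second-order conditions with its own multiplier, then $k^*\le\rho+1$, with $\rho$ as in the abstract. If each solution has only one multiplier, then $k^*\in\{\rho,\rho+1\}$. Which value occurs is governed by the problem obtained by deleting the constraints whose multipliers all vanish (Theorem 2.4 and Remark 2.8).
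- If the solutions are interior points of $X$ with independent active gradients and strict complementarity, no second-order condition is needed. It is replaced by an error bound for the multipliers, which is also necessary (Theorem 2.10). This yields a sharp bound for solutions with growth of order $2q$ (Corollary 2.11).

## 2. Main results

For $s\in S$ let $I(s)=\{i:g_i(s)=b_i\}$, and let $T_X(s)$ be the tangent cone of $X$ at $s$. The support of $\lambda\in\mathbb R^m_+$ is $\operatorname{supp}\lambda=\{i:\lambda_i>0\}$. The support of a set of vectors is the union of their supports. We call $\lambda\in\mathbb R^m_+$ a *KKT multiplier at* $s$ if $\operatorname{supp}\lambda\subseteq I(s)$ and

$$\Big[\nabla f(s)+\sum_i\lambda_i\nabla g_i(s)\Big]^Td\ge0\qquad\forall d\in T_X(s).$$

The following condition on a pair $(s,\lambda)$ is the one used in [16,17].

**Assumption 2.1** (Second-order sufficiency conditions)

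(a) $\lambda$ is a KKT multiplier at $s$.

(b) $d^T[\nabla^2f(s)+\sum_i\lambda_i\nabla^2g_i(s)]d>0$ for every nonzero $d\in T_X(s)$ such that $\nabla f(s)^Td=0$ and $\nabla g_i(s)^Td=0$ for all $i\in\operatorname{supp}\lambda$.

(c) $X$ is locally convex at $s$, that is, its intersection with some ball centred at $s$ is convex.

We recall the result to be improved [16, Theorems 2.6 and 2.8].

**Theorem 2.2** *Suppose that one vector $\lambda^*$ satisfies Assumption 2.1 with every $s\in S$, and put $J=\operatorname{supp}\lambda^*$. Suppose also that:*

(i) *$\inf_Xf>0$ if $j=1$, and $\inf_Xf>-\infty$ if $j=2$;*

(ii) *$\{x\in X:f(x)\le f^*+\epsilon_0,\ g_i(x)\le b_i+\epsilon_0,\ i\in[m]\}$ is bounded for some $\epsilon_0>0$;*

(iii) *there are $\epsilon_1,\epsilon_2>0$ such that $f(x)>f^*+\epsilon_1$ whenever $x\in X$, $g_i(x)\le b_i+\epsilon_2$ for all $i\in J$, and $g_i(x)>b_i$ for some $i\notin J$.*

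*Then $L_j$ has a global saddle point for all large $p$.*

To treat both Lagrangians together, let $\phi_p(t)=(t^p-1)/p$ for $t\ge0$, and define

$$G_{i,p}(x)=b_i\phi_p\Big(\frac{g_i(x)}{b_i}\Big),\qquad F_p(x)=\begin{cases}f^*\phi_p(f(x)/f^*),&j=1,\\ f(x)-f^*,&j=2.\end{cases}$$

Throughout, $\Lambda$ denotes a nonempty finite subset of $\mathbb R^m_+$. Put

$$\ell_p(x,\lambda)=F_p(x)+\sum_i\lambda_iG_{i,p}(x),\qquad \psi_p(x,\Lambda)=\max_{\lambda\in\Lambda}\ell_p(x,\lambda)=\max_{\lambda\in\operatorname{conv}\Lambda}\ell_p(x,\lambda).$$

Since $\phi_p(t)=\int_1^t\xi^{p-1}d\xi$, all these functions are nondecreasing in $p$. With $u_i(x)=g_i(x)-b_i$ we have $\ell_1=f-f^*+\sum_i\lambda_iu_i$. For fixed $p$,

$$G_{i,p}=u_i+\frac{p-1}{2b_i}u_i^2+o(u_i^2)\qquad(u_i\to0).$$

Hence, for $p>1$ and $s\in S$, all $x\in X$ in a neighbourhood of $s$ depending on $p$ satisfy

$$\ell_p(x,\lambda)\ge\ell_1(x,\lambda)+\frac{p-1}{4}\sum_i\frac{\lambda_i}{b_i}u_i(x)^2\qquad\text{whenever }\operatorname{supp}\lambda\subseteq I(s).\tag{4}$$

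We call $\Lambda$ *exact* if $\psi_p(\cdot,\Lambda)\ge0$ on $X$ for some $p$, and hence for all larger $p$. It is *locally exact at* $x\in X$ if, for some $p$, this inequality holds on a neighbourhood of $x$ in $X$.

These notions express (3) in a convenient form. The first inequality in (3) says that $x^*$ is feasible and that the middle term equals $[f(x^*)]^p$ for $j=1$, or $f(x^*)$ for $j=2$. The second then forces $x^*\in S$. Thus (3) holds if and only if $x^*\in S$ and $L_j^k(\cdot,\boldsymbol\mu^*,p)$ is bounded below on $X$ by $(f^*)^p$, respectively $f^*$. Now substitute

$$\mu_i=\lambda_i\Big(\frac{f^*}{b_i}\Big)^{p-1}\quad(j=1),\qquad \mu_i=\frac{\lambda_i}{p\,b_i^{p-1}}\quad(j=2).\tag{5}$$

This gives $L_1-(f^*)^p=p(f^*)^{p-1}\ell_p$ and $L_2-f^*=\ell_p$. Consequently, *$k^*$ is the least cardinality of an exact set*. Through (5), an exact set gives a saddle point with any $x^*\in S$ for all large $p$.

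For $J\subseteq[m]$, let $(P_J)$ be problem $(P)$ with the constraints outside $J$ deleted. Define

$$\tau_J(x)=\max\big(\{1\}\cup\{g_i(x)/b_i:i\in J\}\big),$$

$$\Omega_J(\epsilon)=\{x\in X:f(x)\le f^*+\epsilon,\ \tau_J(x)\le1+\epsilon\},$$

and consider the growth condition

$$\exists\,C,\theta>0:\qquad f(x)\ge f^*-C\,\tau_J(x)^\theta\quad\forall x\in X.\tag{6}$$

Condition (6) holds if $f$ is bounded below on $X$, so it is automatic for $j=1$. We say that $J$ is

- *sufficient* if (6) holds, $\Omega_J(\epsilon)$ is bounded for some $\epsilon>0$, and $\Omega_J(0)=S$;
- *deficient* if (6) fails or the optimal value of $(P_J)$ is less than $f^*$.

For compact $X$, sufficiency means that $(P_J)$ has the same solutions as $(P)$, and deficiency means that it has a smaller value.

**Assumption 2.3** Condition (6) holds for $J=[m]$, and $\Omega_{[m]}(\epsilon)$ is bounded for some $\epsilon>0$.

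Equivalently, $[m]$ is sufficient. This follows from (i) and (ii) of Theorem 2.2, and it makes $S$ compact.

Finally, for a nonempty bounded set $A\subseteq\mathbb R^m_+$ define

$$\rho(A)=\min\{|\Lambda|:\Lambda\subseteq\mathbb R^m_+,\ A\subseteq\operatorname{conv}\Lambda\}.$$

We identify a finite $A$ with the matrix having its elements as columns. The nonnegative rank $\operatorname{rank}_+A$ is the least inner dimension of a factorization $A=WY$ with $W,Y\ge0$; see [2,18]. The number $\rho(A)$ is obtained by requiring in addition that each column of $Y$ sum to one. We have

$$\operatorname{rank}_+A\le\rho(A)\le\operatorname{rank}_+A+1,\tag{7}$$

since $0$ and large multiples of the columns of $W$ form an admissible $\Lambda$. If the columns of $A$ have the same positive sum, then $\rho(A)=\operatorname{rank}_+A$, as one sees by scaling the columns of $W$ to that sum.

**Theorem 2.4** *Let Assumption 2.3 hold. Suppose that for every $s\in S$ there is a vector $\lambda(s)$ such that $(s,\lambda(s))$ satisfies Assumption 2.1. Put $A=\{\lambda(s):s\in S\}$ and $J=\operatorname{supp}A$. Then $S$ is finite, and the following statements hold.*

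(a) *If $A\subseteq\operatorname{conv}\Lambda$ and $\operatorname{supp}\Lambda$ is sufficient, then $\Lambda$ is exact. For all large $p$, the set of minimizers of $\psi_p(\cdot,\Lambda)$ on $X$ is $S$.*

(b) *$k^*\le\rho(A)+1$. If $J$ is sufficient, then $k^*\le\rho(A)$.*

(c) *Suppose in addition that, for every $s\in S$, $\lambda(s)$ is the only KKT multiplier at $s$. Then $k^*\in\{\rho(A),\rho(A)+1\}$, and*

$$k^*=\begin{cases}\rho(A),&\text{if }J\text{ is sufficient},\\ \rho(A)+1,&\text{if }J\text{ is deficient}.\end{cases}$$

We need three lemmas. The first adapts the localization arguments of [3,16] to a set of multipliers.

**Lemma 2.5** (a) *If $\operatorname{supp}\Lambda\subseteq J$ and $J$ is deficient, then $\Lambda$ is not exact.*

(b) *Let $J=\operatorname{supp}\Lambda$, and let $\Omega_J(\epsilon_0)$ be bounded for some $\epsilon_0>0$. Then $\Lambda$ is exact if and only if (6) holds and $\Lambda$ is locally exact at every point of $\Omega_J(0)$. In that case, for every open set $O\supseteq\Omega_J(0)$, we have $\psi_p(\cdot,\Lambda)>0$ on $X\setminus O$ for all large $p$.*

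**Proof** (a) Suppose that $\psi_p(\cdot,\Lambda)\ge0$ on $X$. If $x$ is feasible for $(P_J)$, then $0\le\psi_p(x,\Lambda)\le F_p(x)$, so $f(x)\ge f^*$. Condition (6) is automatic for $j=1$. For $j=2$ it follows from

$$f(x)-f^*\ge-\max_{\lambda\in\Lambda}\sum_{i\in J}\lambda_iG_{i,p}(x)\ge-C\tau_J(x)^p,$$

which holds for a suitable $C$. Hence $J$ is not deficient.

(b) Necessity follows from (a) and the definitions. Assume (6), and let $O\supseteq\Omega_J(0)$ be open. The compact sets $\Omega_J(\epsilon)\setminus O$, $0<\epsilon\le\epsilon_0$, are nested and have empty intersection. Therefore $\Omega_J(\epsilon)\subseteq O$ for some $\epsilon>0$.

Let $\bar\lambda$ be the average of the elements of $\Lambda$, so that $\operatorname{supp}\bar\lambda=J$. Put $\beta=\sum_i\bar\lambda_ib_i$. Take $p\ge\max\{1,\theta\}$ and $x\in X\setminus O$. If $f(x)>f^*+\epsilon$, then $G_{i,p}\ge-b_i/p$ gives

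$$\ell_p(x,\bar\lambda)>\epsilon-\beta/p.$$

Otherwise $\tau=\tau_J(x)>1+\epsilon$. Then $J\ne\emptyset$, and with $\alpha=\min_{i\in J}\bar\lambda_ib_i>0$ we get

$$\ell_p(x,\bar\lambda)\ge-C\tau^\theta+\frac{\alpha\tau^p-\beta}{p}\ge\frac{\tau^\theta}{p}\Big[\alpha(1+\epsilon)^{p-\theta}-\beta-Cp\Big].$$

Both bounds are positive once $p$ exceeds a threshold independent of $x$. This proves the last assertion.

Now let $\Lambda$ be locally exact at each point of the compact set $\Omega_J(0)$. A finite cover and monotonicity in $p$ give an open set $O\supseteq\Omega_J(0)$ such that $\psi_p\ge0$ on $O\cap X$ for all large $p$. Together with the bound on $X\setminus O$, this shows that $\Lambda$ is exact. ∎

For $s\in S$ write $\Lambda_s=\{\lambda\in\Lambda:\operatorname{supp}\lambda\subseteq I(s)\}$.

**Lemma 2.6** *Let $X$ be locally convex at $s\in S$.*

(a) *Let $h_1,\dots,h_k$ be differentiable at $s$ and vanish there, and suppose that $\max_lh_l\ge0$ on $X$ near $s$. Then some convex combination $v$ of the vectors $\nabla h_l(s)$ satisfies $v^Td\ge0$ for all $d\in T_X(s)$.*

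(b) *If $\Lambda$ is locally exact at $s$, then $\Lambda_s$ is nonempty and locally exact at $s$, and $\operatorname{conv}\Lambda_s$ contains a KKT multiplier at $s$.*

**Proof** (a) First-order expansion gives $\max_l\nabla h_l(s)^Td\ge0$ for $d\in T_X(s)$. This cone is closed and convex. Apply the minimax theorem to $v^Td$, with $v\in\operatorname{conv}\{\nabla h_l(s)\}$ and $d\in T_X(s)$, $\|d\|\le1$.

(b) Fix $p$ such that $\psi_p\ge0$ near $s$ in $X$. If $\lambda\in\Lambda\setminus\Lambda_s$, then $\ell_p(\cdot,\lambda)$ is negative at $s$, and hence near $s$. So $\Lambda_s$ is nonempty and locally exact. For $\lambda\in\Lambda_s$, the function $\ell_p(\cdot,\lambda)$ vanishes at $s$ and has gradient $\nabla f(s)+\sum_i\lambda_i\nabla g_i(s)$ there. Now apply (a). ∎

The third lemma is essentially Xu's local theorem [17]. We include the short proof.

**Lemma 2.7** *If $(s,\lambda)$ satisfies Assumption 2.1, then there is $p$ such that $\ell_p(x,\lambda)>0$ for all $x\in X\setminus\{s\}$ near $s$.*

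**Proof** Let $K=\operatorname{supp}\lambda$. By (4), it is enough to find $c$ such that $\ell_1(x,\lambda)+c\sum_{i\in K}u_i(x)^2>0$ for such $x$. If there is none, there are points $x_\nu=s+t_\nu d_\nu\in X$ with $t_\nu\downarrow0$, $\|d_\nu\|=1$ and

$$\frac{\nabla_x\ell_1(s,\lambda)^Td_\nu}{t_\nu}+\frac12d_\nu^T\nabla^2_{xx}\ell_1(s,\lambda)d_\nu+\nu\sum_{i\in K}\Big(\frac{u_i(x_\nu)}{t_\nu}\Big)^2\le o(1).$$

Pass to a subsequence with $d_\nu\to d$. By local convexity, $d_\nu\in T_X(s)$ for large $\nu$. The first and third terms are therefore nonnegative, and so they are bounded. It follows that $\nabla_x\ell_1(s,\lambda)^Td=0$ and $\nabla g_i(s)^Td=0$ for $i\in K$, whence $\nabla f(s)^Td=0$. We also get $d^T\nabla^2_{xx}\ell_1(s,\lambda)d\le0$, contrary to Assumption 2.1(b). ∎

**Proof of Theorem 2.4** Since $\ell_p(\cdot,\lambda(s))\le0$ on $S$, Lemma 2.7 shows that each $s$ is isolated in $S$. The compact set $S$ is thus finite.

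(a) We have $\psi_p(\cdot,\Lambda)\ge\ell_p(\cdot,\lambda(s))$ for every $s\in S$. By Lemma 2.7, there is an open set $O\supseteq S$ such that, for all large $p$, $\psi_p=0$ on $S$ and $\psi_p>0$ on $(O\cap X)\setminus S$. Since $\operatorname{supp}\Lambda$ is sufficient, Lemma 2.5(b) gives $\psi_p>0$ on $X\setminus O$ for all large $p$.

(b) For any $\Lambda$, let $\Lambda'$ consist of its elements with support in $J$. A convex combination of nonnegative vectors has support in $J$ only if every vector with positive weight does. Hence

$$A\subseteq\operatorname{conv}\Lambda\quad\Longrightarrow\quad A\subseteq\operatorname{conv}\Lambda'.\tag{8}$$

Choose $\Lambda$ with $A\subseteq\operatorname{conv}\Lambda$ and $|\Lambda|=\rho(A)$. Minimality and (8) give $\operatorname{supp}\Lambda=J$. If $J$ is sufficient, $\Lambda$ is exact by (a). In every case, adjoining $\mathbf 1=(1,\dots,1)^T$ produces a set with support $[m]$, which is exact by (a) and Assumption 2.3.

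(c) Let $\Lambda$ be exact. Lemma 2.6(b) and uniqueness give $A\subseteq\operatorname{conv}\Lambda$, so $|\Lambda'|\ge\rho(A)$ by (8). If $J$ is deficient, then $\Lambda\ne\Lambda'$ by Lemma 2.5(a), and $|\Lambda|\ge\rho(A)+1$. These lower bounds match (b). ∎

**Remark 2.8** (i) Theorem 2.2 follows from Theorem 2.4(a) with $\Lambda=\{\lambda^*\}$. Indeed, its condition (iii) implies that, for small $\epsilon$, the points of $\Omega_J(\epsilon)$ satisfy the constraints outside $J$. Together with its conditions (i) and (ii), this makes $J$ sufficient. Without (iii), the set $\{\lambda^*,\mathbf 1\}$ is still exact, so two vectors always suffice.

(ii) Even for one vector the hypotheses are strictly weaker. For $\min\{1+x^2:e^x\le1,\ x\in\mathbb R\}$ the set $J=\emptyset$ is sufficient, although (iii) fails. Condition (6) also allows objectives that are unbounded below.

(iii) In Theorem 2.4(c), suppose that $J$ is neither sufficient nor deficient. Then $(P_J)$ has value $f^*$, and its exact sets are the exact sets of $(P)$ supported in $J$. The proof shows that an exact set of size $\rho(A)$ is supported in $J$. Hence $k^*=\min\{\rho(A)+1,k^*_J\}$, where $k_J^*$ is the corresponding number for $(P_J)$. If $(P_J)$ itself satisfies the hypotheses of Theorem 2.4(c), with multiplier set $A_J\supseteq A$, then $A_J$ has full support $J$, and

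$$k^*=\min\{\rho(A)+1,\rho(A_J)\}.$$

We next drop the second-order conditions. The solutions may now be degenerate and need not be isolated.

**Assumption 2.9** Every $s\in S$ is an interior point of $X$, the gradients $\nabla g_i(s)$, $i\in I(s)$, are linearly independent, and the unique KKT multiplier $\lambda(s)$ has support $I(s)$.

Let $M_s=\{z:g_i(z)=b_i,\ i\in I(s)\}$. Points of $M_s$ near $s$ are feasible. Let $B(z)$ be the matrix with columns $\nabla g_i(z)$, $i\in I(s)$. For $z$ near $s$ put

$$R(z)=B(z)[B(z)^TB(z)]^{-1},\qquad \lambda_s(z)=-R(z)^T\nabla f(z).$$

This is the usual least-squares multiplier estimate. We regard $\mathbb R^{I(s)}$ as a coordinate subspace of $\mathbb R^m$, with $\lambda_s=0$ if $I(s)=\emptyset$. The map $\lambda_s$ is $C^1$, and $\lambda_s(s)=\lambda(s)$. Consider the following condition on $\Lambda$.

$(E_s)$ The set $\Lambda_s$ is nonempty, and there is $C>0$ such that

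$$\operatorname{dist}\big(\lambda_s(z),\operatorname{conv}\Lambda_s\big)^2\le C\,(f(z)-f^*)\qquad\text{for all }z\in M_s\text{ near }s.$$

Let $r$ be the least cardinality of a set $\Lambda$ satisfying $(E_s)$ for every $s\in S$. This number is finite under Assumptions 2.3 and 2.9. To see this, note that

$$I(s')\subseteq I(s)\quad\text{and}\quad\lambda(s')=\lambda_s(s')\qquad\text{for }s'\in S\text{ near }s.\tag{9}$$

So $\lambda(\cdot)$ is continuous and bounded on $S$. If $e_i$ denote the unit vectors, then $\{0,te_1,\dots,te_m\}$ is admissible for large $t$.

**Theorem 2.10** *Let Assumptions 2.3 and 2.9 hold, and put $J=\bigcup_{s\in S}I(s)$.*

(a) *An exact set satisfies $(E_s)$ for every $s\in S$. Conversely, a set with sufficient support that satisfies $(E_s)$ for every $s\in S$ is exact.*

(b) *$k^*\in\{r,r+1\}$. Moreover, $k^*=r$ if $J$ is sufficient, and $k^*=r+1$ if $J$ is deficient.*

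**Proof** We first show that local exactness at $s$ is equivalent to $(E_s)$. If $I=I(s)$ is empty, both statements mean that $0\in\Lambda$. Let $I\ne\emptyset$.

For $z\in M_s$ near $s$ put $h(z)=f(z)-f^*\ge0$. For small $y\in\mathbb R^I$, the point $x=z+R(z)y$ belongs to $X$. Since $B(z)^TR(z)$ is the identity, Taylor's formula gives, uniformly in $z$,

$$u_I(x)=y+O(\|y\|^2),\qquad f(x)-f^*=h(z)-\lambda_s(z)^Ty+O(\|y\|^2).\tag{10}$$

Each of the two statements implies $\lambda(s)\in\operatorname{conv}\Lambda_s$. For local exactness this is Lemma 2.6(b), and for $(E_s)$ it is the case $z=s$. Let $\pi(z)$ be the projection of $\lambda_s(z)$ onto $\operatorname{conv}\Lambda_s$, and let $\delta(z)=\lambda_s(z)-\pi(z)$. Then $\pi(z)\to\lambda(s)$ and $\delta(z)\to0$ as $z\to s$.

**Claim 2.1** *Local exactness at $s$ implies $(E_s)$.*

By Lemma 2.6(b), we can fix $p$ with $\psi_p(\cdot,\Lambda_s)\ge0$ near $s$. We have $F_p=f-f^*+O((f-f^*)^2)$ and $G_{i,p}=u_i+O(u_i^2)$ for $i\in I$. Insert (10), and bound the resulting term $O(h(z)^2)$ by $h(z)$. We obtain $c>0$ such that

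$$\ell_p(z+R(z)y,\lambda)\le2h(z)+(\lambda-\lambda_s(z))^Ty+c\|y\|^2\qquad\forall\lambda\in\Lambda_s,$$

for $z\in M_s$ near $s$ and small $y$. The projection inequality gives

$$(\lambda-\lambda_s(z))^T\delta(z)=(\lambda-\pi(z))^T\delta(z)-\|\delta(z)\|^2\le-\|\delta(z)\|^2.$$

Take $y=\delta(z)/(2c)$ and maximize over $\Lambda_s$. Then $0\le2h(z)-\|\delta(z)\|^2/(4c)$, which is $(E_s)$.

**Claim 2.2** *Condition $(E_s)$ implies local exactness at $s$.*

For $x$ near $s$, let $z$ be a point of $M_s$ nearest to $x$. Then $z\to s$ as $x\to s$. By the Lagrange rule, $x-z$ lies in the range of $B(z)$. Thus $x=z+R(z)y$ with $y=B(z)^T(x-z)\to0$. By (10), $\|y\|\le2\|u_I(x)\|$ for $x$ near $s$. Using (10) and $(E_s)$, we find a constant $c$ such that

$$\begin{aligned}\ell_1(x,\pi(z))&=h(z)-\delta(z)^Ty+O(\|y\|^2)\\&\ge\|\delta(z)\|^2/C-\|\delta(z)\|\,\|y\|-c\|y\|^2\\&\ge-(C/4+c)\|y\|^2\ \ge\ -(C+4c)\|u_I(x)\|^2.\end{aligned}$$

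By strict complementarity, we can choose $p$ with $(p-1)\lambda_i(s)/(8b_i)\ge C+4c$ for all $i\in I$. For $x$ near $s$ we have $\pi_i(z)\ge\lambda_i(s)/2$. Inequality (4) then yields $\psi_p(x,\Lambda)\ge\ell_p(x,\pi(z))\ge0$, which proves the claim.

Part (a) follows from the two claims and Lemma 2.5(b).

For (b), observe that the conditions $(E_s)$ involve only the elements of $\Lambda$ supported in $J$, and that they force $\operatorname{supp}\Lambda\supseteq J$. A set of size $r$ satisfying them thus has support $J$. By (a), it is exact if $J$ is sufficient, and it is always exact after $\mathbf 1$ is adjoined. Conversely, by (a), every exact set has at least $r$ elements supported in $J$. If $J$ is deficient, it has a further element by Lemma 2.5(a). ∎

The number $r$ can be made more explicit. Let $Z_s$ be the set of vectors $a\in\mathbb R^{I(s)}$ for which there is a constant $C_a$ with

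$$|a^T(\lambda_s(z)-\lambda(s))|^2\le C_a(f(z)-f^*)\qquad\text{for }z\in M_s\text{ near }s.$$

This is a linear subspace. Let $V_s$ be its orthogonal complement in $\mathbb R^{I(s)}$. Let $\kappa_s$ be the nullity of the quadratic form $\nabla^2_{xx}\ell_1(s,\lambda(s))$ on the tangent space of $M_s$ at $s$.

**Corollary 2.11** *Let Assumptions 2.3 and 2.9 hold.*

(a) *If $f(x)-f^*\ge\gamma\operatorname{dist}(x,S)^2$ for some $\gamma>0$ and all feasible $x$ near $S$, then $r=\rho(\{\lambda(s):s\in S\})$.*

(b) *If $S$ is finite, then*

$$1+\dim\operatorname{aff}\bigcup_{s\in S}(\lambda(s)+V_s)\ \le\ r\ \le\ \sum_{s\in S}(1+\dim V_s).$$

*In particular, $r=1+\dim V_s$ if $S=\{s\}$.*

(c) *Let $q\ge1$ be an integer, and let $f,g_i$ be of class $C^{q+1}$. Suppose that $S$ is finite and that, for some $\gamma>0$, $f(x)-f^*\ge\gamma\|x-s\|^{2q}$ for feasible $x$ near each $s\in S$. Then*

$$r\le\sum_{s\in S}\binom{\kappa_s+q-1}{\kappa_s}.\tag{11}$$

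**Proof** (a) Condition $(E_s)$ implies $\lambda(s)\in\operatorname{conv}\Lambda$. Conversely, suppose that $\operatorname{conv}\Lambda$ contains all the multipliers. For $z\in M_s$ near $s$, let $s'\in S$ be nearest to $z$. By (9), $\lambda_s(s')=\lambda(s')$ has support in $I(s)$, so it belongs to $\operatorname{conv}\Lambda_s$. Since $\lambda_s$ is locally Lipschitz, $\|\lambda_s(z)-\lambda_s(s')\|^2=O(\operatorname{dist}(z,S)^2)$. This gives $(E_s)$.

(b) Let $\Lambda$ satisfy $(E_s)$, and write $\operatorname{aff}\Lambda_s=\lambda(s)+D$ with $D$ a subspace of $\mathbb R^{I(s)}$. If $a\in\mathbb R^{I(s)}$ is orthogonal to $D$, then

$$|a^T(\lambda_s(z)-\lambda(s))|\le\|a\|\operatorname{dist}(\lambda_s(z),\operatorname{conv}\Lambda_s),$$

so $a\in Z_s$. Thus $V_s\subseteq D$ and $\lambda(s)+V_s\subseteq\operatorname{aff}\Lambda$. The lower bound follows.

For the upper bound, choose a simplex in $\lambda(s)+V_s$ with $1+\dim V_s$ vertices and with $\lambda(s)$ in its relative interior. By strict complementarity, a small such simplex lies in $\mathbb R^m_+$. For $z$ near $s$, it contains the projection of $\lambda_s(z)$ onto $\lambda(s)+V_s$. The squared distance from $\lambda_s(z)$ to the simplex is therefore the sum of $|a^T(\lambda_s(z)-\lambda(s))|^2$ over an orthonormal basis of $Z_s$. Hence the vertices satisfy $(E_s)$. Take the union of these vertex sets over $s$.

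(c) Parametrize $M_s$ near $s$ by a $C^{q+1}$ chart $z(v,w)$ with $z(0,0)=s$, and put $h(v,w)=f(z(v,w))-f^*\ge0$. The Hessian of $h$ at the origin represents the form defining $\kappa_s$, and it is positive semidefinite. After a linear change of coordinates we may assume that $w\in\mathbb R^{\kappa_s}$ and that $\nabla^2_{vv}h(0,0)$ is positive definite. Either block of variables may be absent.

The implicit function theorem gives a $C^q$ map $v(w)$ with $v(0)=0$ and $\nabla_vh(v(w),w)=0$. By strong convexity in $v$ and the growth hypothesis, near the origin

$$h(v,w)\ge h(v(w),w)+\gamma_1\|v-v(w)\|^2\ge\gamma_2\big(\|w\|^{2q}+\|v-v(w)\|^2\big)$$

for some $\gamma_1,\gamma_2>0$. The map $\lambda_s$ is $C^q$. Expanding $w\mapsto\lambda_s(z(v(w),w))$, we obtain vectors $c_\alpha\in\mathbb R^{I(s)}$ such that

$$\lambda_s(z(v,w))=\lambda(s)+\sum_{1\le|\alpha|\le q-1}c_\alpha w^\alpha+O\big(\|w\|^q+\|v-v(w)\|\big).$$

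Every vector of $\mathbb R^{I(s)}$ orthogonal to all the $c_\alpha$ thus belongs to $Z_s$. Hence $\dim V_s\le\binom{\kappa_s+q-1}{\kappa_s}-1$, and (b) gives (11). ∎

Two applications of Theorem 2.4 close this section. The first concerns the surrogate problem

$$\min\Big\{f(x):x\in X,\ \ \sum_iw_i^l\big([g_i(x)]^p-b_i^p\big)\le0,\ \ l=1,\dots,\sigma\Big\}.\tag{12}$$

Let $\sigma^*$ be the least $\sigma\ge0$ for which (12) has value $f^*$ for some $p>0$ and some $w^1,\dots,w^\sigma\in\mathbb R^m_+$. Clearly $\sigma^*\le m$; compare [14].

**Corollary 2.12** *Under the hypotheses of Theorem 2.4(c),*

$$\operatorname{rank}_+A\le\sigma^*\le\operatorname{rank}_+A+1.$$

*The first inequality is an equality if $J$ is sufficient. The second is an equality if $(P_J)$ has value less than $f^*$.*

**Proof** After a positive rescaling of the weights, the constraints in (12) read $\sum_iw_i^lG_{i,p}(x)\le0$.

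For the upper bounds, take as weights the columns of $W$ in a minimal nonnegative factorization $A=WY$. Their joint support is $J$. Adjoin $\mathbf 1$ if $J$ is not sufficient. For large $t$, the set $\Lambda=\{0,tw^1,\dots,tw^\sigma\}$ is exact by Theorem 2.4(a). For large $p$, every feasible point of (12) then satisfies $0\le\psi_p(x,\Lambda)=F_p(x)$, so $f(x)\ge f^*$.

For the lower bounds, let (12) have value $f^*$, with all $w^l\ne0$, and let $s\in S$. The constraints with $\operatorname{supp}w^l\not\subseteq I(s)$ are slack near $s$. Hence Lemma 2.6(a) applies to $f-f^*$ and the remaining constraint functions. It gives nonnegative numbers $\alpha_0,\alpha_l$ with sum one such that $\eta=\sum_l\alpha_lw^l$ is supported in $I(s)$ and

$$\Big[\alpha_0\nabla f(s)+\sum_i\eta_i\nabla g_i(s)\Big]^Td\ge0\qquad\forall d\in T_X(s).$$

If $\alpha_0=0$, then $\eta\ne0$ and $\lambda(s)+\eta$ is a second KKT multiplier, which is excluded. So $\lambda(s)=\eta/\alpha_0$. Thus $A$ lies in the cone generated by those $w^l$ that are supported in $J$, and there are at least $\operatorname{rank}_+A$ of them. If there are no other weights, then (12) is a relaxation of $(P_J)$, so $(P_J)$ has value $f^*$. ∎

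The second application shows that nonnegative rank already arises in quadratic programming. Let $A$ be a nonnegative $m\times N$ matrix with no zero row, and let $\Delta_N$ be the unit simplex in $\mathbb R^N$. Consider

$$(QP_A)\qquad\min\ c+1-\|t\|^2-y^TAt+\|y\|^2\quad\text{s.t.}\quad1+y_i\le1,\ \ i\in[m],$$

over $(t,y)\in X=\Delta_N\times[-1,1]^m$, where $c$ is large enough to make the objective positive on $X$.

**Corollary 2.13** *For $(QP_A)$ and $j=1,2$, we have $k^*=\rho(A)$. If the columns of $A$ sum to one, then $k^*=\operatorname{rank}_+A$. Computing $k^*$ is therefore NP-hard for linearly constrained quadratic programs, even when all global solutions and their multipliers are given.*

**Proof** At feasible points, the three terms $1-\|t\|^2$, $-y^TAt$ and $\|y\|^2$ are nonnegative. Hence $S=\{(e_l,0):1\le l\le N\}$. Stationarity in $y$ leaves $Ae_l$ as the only possible multiplier at $(e_l,0)$.

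With this multiplier, the derivative of $\ell_1$ along a tangent direction $(\xi,\eta)$ is $-2\xi_l=2\sum_{l'\ne l}\xi_{l'}\ge0$, with equality only for $\xi=0$. The directions in Assumption 2.1(b) thus have $\xi=0$, and the Hessian form equals $2\|\eta\|^2$ on them. So Assumption 2.1 holds. Since $X$ is compact and $J=[m]$, Theorem 2.4(c) gives $k^*=\rho(A)$.

The second assertion follows from the observation after (7). Deleting zero rows and columns and normalizing the columns preserves nonnegative rank, whose computation is NP-hard by Vavasis [15]. This gives the last assertion. ∎

## 3. Illustrative examples

The three examples below violate, in turn, the separation condition, the common multiplier condition and the second-order conditions of Theorem 2.2. In each, $X$ is compact and the constant $c$ makes $f$ positive on $X$.

**Example 3.1** Let $m\ge2$ and $(t,y)\in X=[0,3]\times[-1,1]^{m-1}$. Consider

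$$\min\ c+(t-1)^2(2-t)-\sum_{i<m}(2y_i+y_i^2)\quad\text{s.t.}\quad1+y_i\le1\ \ (i<m),\qquad t\le\tfrac32.$$

The only solution is $s=(1,0)$. Its unique multiplier is $(2,\dots,2,0)^T$, and Assumption 2.1 holds. Deleting the last constraint admits the point $(3,0)$, of value $c-4$. So $J$ is deficient, and $k^*=2$ by Theorem 2.4(c).

An explicit saddle point of $L_2^2$ is obtained with $p=2$, $\mu^1=(1,\dots,1,0)^T$ and $\mu^2=\mathbf 1$. Indeed,

$$L_2^2\big((t,y),(\mu^1,\mu^2),2\big)=c+(t-1)^2(2-t)+\max\{0,t^2-\tfrac94\}\ge c.$$

The inequality is clear for $t\le2$. For $2\le t\le3$ it follows from $(t-1)^2(t-2)\le(t-1)^2\le t^2-\frac94$.

With $p=1$, at least $m+1$ vectors are needed. Only $\Lambda_s$ matters near $s$, so for all small $y\ne0$ we must have

$$\max_{\lambda\in\Lambda_s}\sum_{i<m}(\lambda_i-2)y_i\ge\|y\|^2>0.$$

The vectors $(\lambda_i-2)_{i<m}$ therefore positively span $\mathbb R^{m-1}$, which requires at least $m$ of them. One more vector is needed for the last constraint. The power transformation thus reduces the number of vectors from at least $m+1$ to two.

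**Example 3.2** In $(QP_A)$, let $A$ be the slack matrix of a regular $m$-gon, with columns normalized to sum to one. The problem has $m$ global solutions with pairwise different multipliers, and these span a space of dimension three. The nonnegative rank of this matrix is of exact order $\log m$ [1,6,18]. By Corollary 2.13, $k^*=\Theta(\log m)$. Hence $k^*$ can be far smaller than the number of different multipliers, yet it is not bounded in terms of the dimension of their span.

**Example 3.3** Fix $N,\kappa\ge1$ and $q\ge2$. The variables are $t\in\bigcup_{l=1}^N[l-\frac14,l+\frac14]$, $w\in[-1,1]^\kappa$, and $y_{l,\alpha}\in[-1,1]$ for $1\le l\le N$ and multi-indices $\alpha\in\mathbb Z_+^\kappa$ with $|\alpha|\le q-1$. These ranges define $X$. The constraints are $1+y_{l,\alpha}\le1$. On the $l$-th component of $X$ let

$$f=c+(t-l)^2+\|w\|^{2q}-2\sum_{l',\alpha}y_{l',\alpha}-\sum_\alpha w^\alpha y_{l,\alpha},$$

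and extend $f$ smoothly to the whole space.

At feasible points of that component, $f-c\ge(t-l)^2+\|w\|^{2q}+\|y\|_1$. Thus the solutions are $s_l=(l,0,0)$. They satisfy Assumption 2.9, have growth of order $2q$, and have nullity $\kappa$. Moreover,

$$\lambda_{s_l}(t,w,0)=2\cdot\mathbf 1+\sum_\alpha w^\alpha e_{l,\alpha}.$$

A nonzero polynomial of degree less than $q$ is not $O(\|w\|^q)$ at the origin. Hence $V_{s_l}=\operatorname{span}\{e_{l,\alpha}:\alpha\ne0\}$, and the affine hull in Corollary 2.11(b) has dimension $N\binom{\kappa+q-1}{\kappa}-1$. Since $J=[m]$, Theorem 2.10 and Corollary 2.11 give

$$k^*=r=N\binom{\kappa+q-1}{\kappa}.$$

So the bound (11) is attained.

## 4. Conclusions

The existence theorems of Wu and Luo are the one-vector case of a result that allows different multipliers at different solutions and needs no separation condition. Under Assumption 2.3, second-order sufficiency and uniqueness of the multiplier at each solution, the least number of vectors is $\rho(A)$ or $\rho(A)+1$. The extra vector accounts for all the constraints whose multipliers vanish. Under Assumptions 2.3 and 2.9, the same alternative holds without second-order conditions, with $r$ in place of $\rho(A)$.

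Two questions remain open here. One is the exact value of $k^*$ when a solution has several KKT multipliers, a case in which Theorem 2.4 gives only upper bounds. The other is how the least admissible exponent $p$ decreases as $k$ grows beyond $k^*$.
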